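\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ab}{\bar A}
\newcommand{\Sb}{\bar S}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Policy Evaluation with One Gradient Evaluation per Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced methods for policy evaluation avoid full passes through a dataset by sampling transitions from it. The best of them attain the Cram\'er--Rao bound for independent transitions. We show that when the dataset is a trajectory, the number of gradient evaluations can be reduced further by a factor of the horizon $H=1/(1-\gamma)$, and we determine the optimal number up to logarithms. We measure error in the energy norm of temporal difference learning, which controls both the value error and the Bellman error. Suppose that the value function is linear in $d$ features with condition number $\kappa$, and that the one-step noise has variance at most $\sigma^2$. With $n$ stored transitions and $m$ gradient evaluations, the minimax error is
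\[
\widetilde\Theta\Big(\frac{\sigma^2d}{k}\Big(1+\frac{\kappa H}{k}\Big)\Big),\qquad k=\min\Big\{m,\frac nH\Big\},
\]
once $k$ exceeds $\kappa$ by a polylogarithmic factor. The leading term is the rate of ordinary regression. Every method that samples independent transitions has worst-case error $\Omega(\sigma^2dH/m)$. The upper bound is attained by SVRG with a new stochastic gradient, which reads three states and costs $O(d)$ operations.
\end{abstract}

\section{Introduction}

Policy evaluation is the problem of estimating the long-term return of a fixed policy from experience. Many reinforcement learning (RL) algorithms solve it after every change of policy, so its cost matters. Rewards are scalars and are cheap to process. The expensive operation is the gradient evaluation, in which the features of a few states are computed and a $d$-dimensional parameter is updated.

Temporal difference (TD) learning \citep{sutton} performs one gradient evaluation per transition. Least Squares Temporal Difference (LSTD) learning \citep{lstd} processes every transition and then solves a $d\times d$ system. \citet{du} applied the stochastic variance-reduced gradient (SVRG) method \citep{svrg} to that system. \citet{peng} then replaced the full gradients of SVRG by mini-batches, which reaches moderate accuracy in less than one pass. Their work raises a basic question: how few gradient evaluations does policy evaluation need?

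Later results appear to settle it. The methods of \citet{mou} and \citet{li} attain the local minimax risk for independent transitions, so no estimator makes asymptotically better use of $m$ sampled transitions. That risk is up to $H=1/(1-\gamma)$ times the risk of regression in the energy norm, and up to $H^2$ times in the value norm.

However, this lower bound counts samples. A stored trajectory has an order, and a gradient may combine states that are far apart in time at no extra cost. We show that this removes the horizon from the leading term of the computational cost. Our contributions are the following.
\begin{enumerate}
\item We construct a stochastic gradient from three states $s_{t-\ell},s_t,s_{t+\ell}$ at a random dyadic distance $\ell$. SVRG with this gradient reaches energy error $\epsilon$ after $\widetilde O(\kappa+N+\sqrt{\kappa HN})$ evaluations, where $N=\sigma^2d/\epsilon$ (Corollary~\ref{cor:cost}). For $N\gtrsim\kappa$, every method that samples independent transitions needs $\Omega(HN)$. We assume neither reversibility nor Bellman completeness, and we allow approximation error.
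\item We prove a matching lower bound for all algorithms, including those that see every reward and choose states adaptively (Theorem~\ref{thm:minimax}). This gives the trade-off between data and computation. Up to logarithms, one gradient evaluation per $H$ transitions is necessary and sufficient to attain the minimax error of the entire dataset.
\item We identify the best covariance per gradient evaluation that a TD-type method can attain on a given problem with constant noise variance. Our method attains it on every such problem, up to logarithms (Theorem~\ref{thm:instance}).
\item We prove an in-sample guarantee for a single trajectory that needs no mixing assumption (Theorem~\ref{thm:path}).
\end{enumerate}

\section{BACKGROUND}

A policy $\pi$ in a finite Markov decision process induces a Markov reward process. Given the history $\Fc_t$ up to the state $s_t$, the law of $(r_t,s_{t+1})$ depends only on $s_t$. We write $P$ for the transition matrix and $\gamma\in[1/2,1)$ for the discount factor, so that $H=1/(1-\gamma)\ge2$. The value function is $V^\pi(s)=\EX[\sum_{t\ge0}\gamma^tr_t\mid s_0=s]$. We approximate it by $V_\theta(s)=\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$, and we write $\phi_t=\phi(s_t)$.

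By the Bellman equation, the one-step noise
\[
\xi_t=r_t+\gamma V^\pi(s_{t+1})-V^\pi(s_t)
\]
satisfies $\EX[\xi_t\mid\Fc_t]=0$. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
$\norm{\phi(s)}\le1$ for all $s$, and $\EX[\xi_t^2\mid\Fc_t]\le\sigma^2$.
\end{assumption}

Except in Section~\ref{sec:path}, the chain is ergodic and starts from its stationary distribution $d^\pi$. For a function $f$ of the state, $\norm f^2=\EX f(s_0)^2$. We call the problem \emph{realizable} if $V^\pi=V_{\theta^\star}$ for some $\theta^\star$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors.

\section{OBJECTIVE FUNCTIONS}

Define
\[
C=\EX[\phi_0\phi_0^\top],\qquad A=\EX[\phi_0(\phi_0-\gamma\phi_1)^\top],\qquad S=\tfrac12(A+A^\top).
\]
We measure the error $e_\theta=V_\theta-V^\pi$ by its \emph{energy}
\begin{equation}\label{eq:energy}
\En(e)=\EX\big[e(s_0)(e(s_0)-\gamma e(s_1))\big]
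=(1-\gamma)\norm e^2+\frac\gamma2\,\EX\big(e(s_1)-e(s_0)\big)^2 .
\end{equation}
This is the objective that \citet{ollivier}, \citet{liu} and \citet{mustafin} associate with TD learning. In the realizable case it equals $\norm{\theta-\theta^\star}_S^2$.

The energy controls the two usual criteria. Let $\Pi$ be the orthogonal projection onto the span of the features. Stationarity gives $\EX(e(s_0)-\gamma e(s_1))^2\le2\En(e)$, and therefore
\[
\norm{V_\theta-V^\pi}^2\le H\,\En(e_\theta),\qquad
\mathbf{MSPBE}(\theta):=\tfrac12\norm{\Pi(I-\gamma P)e_\theta}^2\le\tfrac12\norm{(I-\gamma P)e_\theta}^2\le\En(e_\theta).
\]

\paragraph{Cost model:} The dataset is a trajectory $s_1,r_1,\dots,s_n,r_n,s_{n+1}$. An algorithm with \emph{budget} $m$ sees all rewards and obtains $\phi_t$ at up to $m$ times $t$, which it may choose adaptively and at random. A TD gradient uses two units of budget and our gradient uses three. The budget is thus the number of gradient evaluations up to a constant factor.

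Our lower bounds allow unlimited computation. Our algorithm uses $O(md)$ operations and $O(d)$ working memory. It accesses the rewards through the stored returns $G_t=r_t+\gamma G_{t+1}$, with $G_{n+1}=0$, which take $O(n)$ scalar operations to prepare. Section~\ref{sec:conv} also gives a variant with no preparation.

\section{EXISTING OPTIMIZATION ALGORITHMS}\label{sec:existing}

To compare existing methods, suppose in this section that the problem is realizable and that $\EX[\xi_t^2\mid\Fc_t]=\sigma^2$.

\paragraph{Methods that sample transitions:} Batching SVRG and SCSG for policy evaluation \citep{peng} and TD-SVRG \citep{mustafin} draw transitions uniformly from the dataset. As $n\to\infty$, these become independent stationary transitions. With $m$ such transitions the optimal asymptotic covariance is $\sigma^2A^{-1}CA^{-\top}/m$. \citet{li} prove the corresponding local minimax bound for the value error and match it with a variance-reduced method. The error is large for features that change slowly, because one transition then carries little signal.

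\paragraph{Methods that sample returns:} Monte Carlo regression of the return on $\phi_t$, at $m$ well-separated times, has asymptotic covariance $\sigma^2C^{-1}/((1-\gamma^2)m)$. Its energy error is large for features that change quickly, because the return adds up noise from about $H$ steps.

In the worst case, both families have energy error of order $\sigma^2dH/m$. The $\ell$-step TD gradient $\phi_t(y^\top\theta-R)$ interpolates between them, where $y=\phi_t-\gamma^\ell\phi_{t+\ell}$ and $R=\sum_{u<\ell}\gamma^ur_{t+u}$. Even the best choice of $\ell$ does not remove the horizon.

\begin{proposition}\label{prop:nstep}
There is a realizable problem with $d=1$ on which, for every $\ell\ge1$, the $\ell$-step TD solution from $m$ independent samples has asymptotic energy error at least $\sigma^2\sqrt H/(8m)$.
\end{proposition}

The proof is in Appendix~\ref{app:instance}.

\section{PROPOSED METHOD}

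\subsection{A Multiscale Gradient}

Let $J=\lceil\log_2H\rceil$ and $K=J+1$, and fix a parameter $w\in[1,2^J]$. The default is $w=1$, and larger values serve small budgets. For a level $j\in\{0,\dots,J\}$ and $\ell=2^j$, set
\[
y_{j,t}=\phi_t-\gamma^\ell\phi_{t+\ell},\qquad
R_{j,t}=\sum_{u<\ell}\gamma^ur_{t+u}=G_t-\gamma^\ell G_{t+\ell},
\]
\[
z_{j,t}=\begin{cases}\phi_t-\gamma^\ell\phi_{t-\ell},&j<J,\\ \phi_t,&j=J,\end{cases}
\qquad
c_j=\begin{cases}(j+1)2^{-j-1},&j<J,\\ (J+w)2^{-J},&j=J.\end{cases}
\]
A sample $i=(j,t)$ consists of a uniformly random level and a time. Its gradient is
\begin{equation}\label{eq:grad}
F_i(\theta)=Kc_j\,z_{j,t}\,\big(y_{j,t}^\top\theta-R_{j,t}\big).
\end{equation}
As in TD learning, $F_i$ need not be the derivative of a loss.

The gradient multiplies a forward $\ell$-step TD error by a \emph{backward difference} of features. This difference depends only on the past, so it is uncorrelated with the noise in the TD error. It also removes the part of the features that changes more slowly than $\ell$. At level $j$ that part would collect noise and contribute little signal. The weights $c_j$ make the levels telescope to a positive definite operator, whose symmetric part also bounds the remaining noise.

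\subsection{Multiscale SVRG for Policy Evaluation}

Algorithm~\ref{alg:main} uses \eqref{eq:grad} in SVRG. It estimates the snapshot gradient from a mini-batch, following \citet{harikandeh}, \citet{lei} and \citet{peng}. It needs no dual variable.

\begin{algorithm}[h]
\caption{Multiscale SVRG for PE}\label{alg:main}
\textbf{Input}: step size $\eta$, batch size $B$, number of epochs $M\ge1$, weight $w$
\begin{algorithmic}[1]
\STATE $\theta_0=0$
\FOR{$a=1$ to $M$}
\STATE Set $\tilde\theta$ and $\theta$ to $\theta_{a-1}$
\STATE Draw $B$ samples and let $\mu$ be the average of their gradients $F_i(\tilde\theta)$
\STATE Draw $U$ uniformly from $\{0,\dots,B-1\}$
\FOR{$u=1$ to $U$}
\STATE Draw a sample $i$ and set $\theta\leftarrow\theta-\eta\,\big(F_i(\theta)-F_i(\tilde\theta)+\mu\big)$
\ENDFOR
\STATE $\theta_a=\theta$
\ENDFOR
\STATE \textbf{return} $\theta_M$
\end{algorithmic}
\end{algorithm}

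We analyze two ways to draw the time of a sample.
\begin{itemize}
\item[(W)] \emph{Independent windows.} Each sample uses an independent stationary copy of the process on the times $t-2^J,\dots,t+2^J$. Appendix~\ref{app:minimax} obtains such windows from one mixing trajectory.
\item[(U)] \emph{Uniform replay.} The time is uniform on $\{1,\dots,n\}$. Features and rewards outside this range are set to zero.
\end{itemize}
Under (U), we condition on the dataset until Section~\ref{sec:path}. In both schemes the samples are then independent and identically distributed.

\section{CONVERGENCE ANALYSIS}

\subsection{Notations and Preliminary}

Write $A_i=Kc_jz_{j,t}y_{j,t}^\top$, $\Ab=\EX A_i$ and $\Sb=(\Ab+\Ab^\top)/2$. Put $a_j=2^{-j}$ for $j<J$ and $a_J=w2^{-J}$. For a unitary operator $T$ on a real Hilbert space, define
\[
D_j=I-(\gamma T)^{2^j},\qquad
Z_j=\begin{cases}D_j^*,&j<J,\\ I,&j=J,\end{cases}\qquad
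\Lc=\sum_{j=0}^Ja_jD_j,\qquad Q(f)=\ip f{\Lc f}.
\]

\begin{lemma}\label{lem:key}
For every $f$:
\begin{enumerate}
\item[(i)] $\sum_jc_jZ_j^*D_j=\Lc$;
\item[(ii)] $\sum_ja_j\norm{D_jf}^2\le2Q(f)$ and $\sum_ja_j\norm{Z_jf}^2\le2Q(f)$;
\item[(iii)] $\max\{\ip f{D_0f},\ \tfrac12a_J\norm f^2\}\le Q(f)\le6\norm f^2$ and $\norm{\Lc f}^2\le6Q(f)$;
\item[(iv)] $c_j\le Ka_j$ and $c_j^2\le\frac94a_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j<J$ we have $Z_j^*D_j=D_j^2=2D_j-D_{j+1}$. Put $c_{-1}=0$. The coefficient of $D_j$ on the left of (i) is $2c_j-c_{j-1}=a_j$ for $j<J$, and it is $c_J-c_{J-1}=a_J$ for $j=J$.

If $\norm X\le1$, then
$\norm{(I-X)f}^2\le2\norm f^2-2\ip f{Xf}=2\ip f{(I-X)f}$.
Hence $\norm{D_jf}^2$ and $\norm{D_j^*f}^2$ are both at most $2\ip f{D_jf}$. Since $\gamma^{2^J}\le1/2$, we also have $\norm f^2\le2\ip f{D_Jf}$. These inequalities give (ii) and the lower bound in (iii). The rest of (iii) follows from $\sum_ja_j\le3$, $\norm{D_j}\le2$, the Cauchy--Schwarz inequality and (ii).

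The first bound in (iv) uses $J+w\le Kw$. For $j<J$ we have $c_j^2/a_j=(j+1)^22^{-j-2}<1$. Finally, $c_J^2/a_J=(J+w)^2/(w2^J)$ is convex in $w$ and is at most $9/4$ at both $w=1$ and $w=2^J$.
\end{proof}

We apply the lemma with $T$ the forward time shift. Under (W), the Hilbert space is $L^2$ of the two-sided stationary process, and a function $f$ of the state is identified with $f(s_0)$. Then $\ip f{D_0f}=\En(f)$. Under (U), the space is $\ell_2(\mathbb Z)$ with inner product $\frac1n\sum_tf_tg_t$, and $V_x$ is the sequence $(\phi_t^\top x)_t$. There $z_{j,t}=0$ for $t<1$ and $y_{j,t}=0$ for $t>n$, so sums of their products extend to all of $\mathbb Z$.

In both schemes, $z_{j,t}^\top x$ and $y_{j,t}^\top x$ are the values of $Z_jV_x$ and $D_jV_x$ at time $t$. Parts (i) and (ii) give
\begin{equation}\label{eq:structure}
x^\top\Ab x'=\ip{V_x}{\Lc V_{x'}},\qquad
\norm x_{\Sb}^2=Q(V_x),\qquad
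\sum_ja_j\,\EX[z_{j,t}z_{j,t}^\top]\preceq2\Sb .
\end{equation}
Set $L=18K$. Since $\norm{z_{j,t}}\le2$, parts (iv) and (ii) give
\begin{equation}\label{eq:smooth}
\EX\norm{Kc_jz_{j,t}(D_jf)_t}^2\le9K\sum_ja_j\norm{D_jf}^2\le L\,Q(f),
\qquad\text{so}\qquad \EX\norm{A_ix}^2\le L\norm x_{\Sb}^2 .
\end{equation}

\subsection{Convergence of Multiscale SVRG}\label{sec:conv}

Suppose that $\Sb\succeq\lambda I$ for some $\lambda>0$. We always choose
\begin{equation}\label{eq:params}
B\ge6^4L/\lambda,\qquad\eta=(L\lambda B)^{-1/2},\qquad\text{and put}\qquad\rho=2\big(L/(\lambda B)\big)^{1/4}\le\tfrac13 .
\end{equation}
Let $\bar\theta$ solve $\EX F_i(\bar\theta)=0$, and define
\[
\Omega=\EX[F_i(\bar\theta)F_i(\bar\theta)^\top],\qquad
\Sigma=\Ab^{-1}\Omega\Ab^{-\top},\qquad
\Hc=\tr(\Sb^{-1}\Omega).
\]
The quantity $\Hc$ is an affine-invariant version of the complexity measure of \citet{lei} and \citet{peng}. For a random vector $X$, write $|X|=(\EX\norm X_{\Sb}^2)^{1/2}$.

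\begin{theorem}\label{thm:linear}
Under either sampling scheme and with the choice \eqref{eq:params},
\[
|\theta_M-\bar\theta|\le\rho^M\norm{\bar\theta}_{\Sb}+2\sqrt{\Hc/B}.
\]
Moreover, there is a random vector $\chi$ with $\EX[\chi\chi^\top]=\Sigma/B$ and
$|\theta_M-\bar\theta-\chi|\le\rho^M\norm{\bar\theta}_{\Sb}+3\rho\sqrt{\Hc/B}$.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. For the one-step TD gradient, the analogue of $\Hc$ can be as large as $\sigma^2dH$. For the multiscale gradient with $w=1$ it is $\widetilde O(\sigma^2d)$, which leads to the next result.

\begin{theorem}\label{thm:error}
Use scheme (W) and the choice \eqref{eq:params}. Let $\epsilon_{\rm app}=\min_\theta\norm{V_\theta-V^\pi}$. Then
\begin{equation}\label{eq:error}
\EX\,\En(V_{\theta_M}-V^\pi)\le
\underbrace{35\,\epsilon_{\rm app}^2}_{\text{approximation}}
+\underbrace{18\cdot9^{-M}\norm{V^\pi}^2}_{\text{linear convergence}}
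+\underbrace{24K^3w\,\frac{\sigma^2d}{B}}_{\text{sampling}} .
\end{equation}
If the problem is realizable and $w=1$, then $\bar\theta=\theta^\star$, and for each fixed $M\ge3$,
\begin{equation}\label{eq:cov}
\lim_{B\to\infty}B\,\EX[(\theta_M-\theta^\star)(\theta_M-\theta^\star)^\top]=\Sigma
\preceq2K^3\sigma^2\Sb^{-1}\preceq2K^3\sigma^2S^{-1}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:cost}
Suppose that $C\succeq I/\kappa$, and let $B\ge B_0:=2\cdot6^4L\kappa$. Take $w=\max\{1,2^JB_0/B\}$ and $\lambda=w/(2^{J+1}\kappa)$. Then \eqref{eq:error} holds with $w\le1+2HB_0/B$. With $N=\sigma^2d/\epsilon$, Algorithm~\ref{alg:main} reaches expected energy error $35\epsilon_{\rm app}^2+\epsilon$ after
\[
O\Big(\big(K\kappa+K^3N+K^2\sqrt{\kappa HN}\big)\log\big(2+\norm{V^\pi}^2/\epsilon\big)\Big)
\]
gradient evaluations.
\end{corollary}

Both statements are proved in Appendix~\ref{app:error}.

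Stored returns can be avoided if $|r_t|\le r_{\max}$. Replace $R_{j,t}$ by $\ell\gamma^ur_{t+u}$, with $u$ uniform on $\{0,\dots,\ell-1\}$. Given the window, this estimate is unbiased and has variance at most $\ell Hr_{\max}^2$. The same proofs then apply with $\sigma^2+Hr_{\max}^2$ in place of $\sigma^2$, and a gradient reads only three states and one reward.

Table~\ref{tab:rates} compares \eqref{eq:cov} with the methods of Section~\ref{sec:existing}. The eigenvalues $\tau_1,\dots,\tau_d\in[1/2,H]$ of $CS^{-1}$ are the time scales of the features. Up to logarithms, the multiscale gradient gains a factor $\tau_i$ over one-step methods in the $i$th direction, and a factor $H/\tau_i$ over Monte Carlo regression.

\begin{table}[h]
\caption{Asymptotic error after $m$ gradient evaluations, in units of $\sigma^2/m$ and up to constants, for a realizable problem with constant noise variance. The first row takes $A$ symmetric, as it is for a reversible chain. The last row is an upper bound for every chain.}\label{tab:rates}
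\begin{center}
\begin{tabular}{llll}
\hline
Method & Value error & Energy error & Worst-case energy error\\
\hline
Optimal use of independent transitions & $\sum_i\tau_i^2$ & $\sum_i\tau_i$ & $dH$\\
Monte Carlo regression & $dH$ & $\sum_iH/\tau_i$ & $dH$\\
Multiscale SVRG & $K^3\sum_i\tau_i$ & $K^3d$ & $d\log^3H$\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{The Optimal Number of Gradient Evaluations}

Let $\mathcal M(d,\kappa,H,\sigma)$ be the class of realizable problems that satisfy Assumption~\ref{as:main} and
\[
C\succeq I/\kappa,\qquad \max_s|V^\pi(s)|\le\sigma H,\qquad
\max_s\norm{P^t(s,\cdot)-d^\pi}_{\rm TV}\le\gamma^t\quad\text{for all }t .
\]
The bound on $V^\pi$ enters our upper bound only through a logarithm. The last condition says that the chain mixes on the scale of the horizon. Let $\mathcal R(m,n)$ be the infimum of all $\epsilon$ for which some algorithm with budget $m$, given a stationary trajectory of $n$ transitions, has energy error at most $\epsilon$ with probability at least $9/10$ on every problem in the class. The following is our main result.

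\begin{theorem}\label{thm:minimax}
There are absolute constants $c,c'>0$ such that the following holds for all $d\ge2$, $\kappa\ge8d$ and $H\ge2$.
\begin{enumerate}
\item[(a)] Let $k=\min\{m,n/H\}\ge\kappa$ and $\Lambda=\ln(kH)$. Then
\[
c\,\frac{\sigma^2d}{k}\Big(1+\frac{\kappa H}k\Big)\;\le\;\mathcal R(m,n)\;\le\;
c'\Lambda^8\,\frac{\sigma^2d}{k}\Big(1+\frac{\kappa H}k\Big).
\]
The upper bound requires $k\ge c'\Lambda^3\kappa$ and is attained by Algorithm~\ref{alg:main}.
\item[(b)] Every estimator based on $m\ge\kappa H$ independent stationary transitions has energy error at least $c\,\sigma^2dH/m$, with probability at least $1/7$, on some problem in the class.
\end{enumerate}
\end{theorem}

\textit{Proof sketch:} The hard trajectory consists of independent blocks of mean length $H$. A sign symmetry makes the law of the rewards independent of the unknown parameter. Inspecting a block therefore yields one independent sample, however the block is selected, and about $k$ samples are available. This gives the first term. The second term comes from rare blocks in which the features oscillate while the true value stays constant. An algorithm is unlikely to find these blocks, but a parameter error creates a large energy on them. Appendix~\ref{app:minimax} contains the complete proof.

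\medskip
The minimax error depends on $m$ and $n$ only through $\min\{m,n/H\}$, up to logarithms. A $1/H$ fraction of a pass is thus as good as unlimited computation on the whole dataset, in the minimax sense. When $N=\sigma^2d/\epsilon\ge\kappa H$, the total running time, including the preparation of the returns, is $\widetilde O(N(H+d))$. Methods that compute dense gradients on independent transitions need $\Omega(NHd)$.

We next give a lower bound for each individual problem. A \emph{TD-type gradient} selects a bounded number of times $t_0<\dots<t_p$, independently of the trajectory, and has the form
\[
\psi(\theta)=\sum_{i<p}X_i\Big(V_\theta(s_{t_i})-\gamma^{\ell_i}V_\theta(s_{t_{i+1}})-\sum_{u<\ell_i}\gamma^ur_{t_i+u}\Big),
\qquad \ell_i=t_{i+1}-t_i .
\]
Here $X_i\in\mathbb R^d$ is any square-integrable function of the selected times and the history $\Fc_{t_i}$. It may be designed with full knowledge of the dynamics. This class includes $\ell$-step TD, TD with any eligibility trace, and \eqref{eq:grad}. Let $\Gamma=\EX\nabla\psi$ be nonsingular. Solving the averaged equation over many independent copies of $\psi$ gives asymptotic covariance $\Sigma_\psi=\Gamma^{-1}\EX[\psi(\theta^\star)\psi(\theta^\star)^\top]\Gamma^{-\top}$ per copy. Each copy uses at least $p+1$ units of budget.

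\begin{theorem}\label{thm:instance}
Consider any realizable problem with $C\succ0$ and $\EX[\xi_t^2\mid\Fc_t]=\sigma^2>0$. Define $\Sb$ under scheme (W) with $w=1$. Every TD-type gradient satisfies
\[
\EX[p]\;\Sigma_\psi\succeq\frac{\sigma^2}{21}\,\Sb^{-1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:instance}. Together with \eqref{eq:cov}, this shows that $\sigma^2\Sb^{-1}$ is the optimal covariance per gradient evaluation in this class, up to a factor $O(\log^3H)$ and in all directions at once.

\subsection{Convergence on a Single Trajectory without Mixing}\label{sec:path}

We return to a fixed dataset and drop stationarity and ergodicity. Let $\hat S$ be the symmetric part of $\frac1n\sum_{t=1}^n\phi_t(\phi_t-\gamma\phi_{t+1})^\top$. We use the convention $\phi_{n+1}=0$ of pathwise LSTD \citep{lazaric}. Then $\norm{\cdot}_{\hat S}^2$ is the empirical energy, and $\hat S\succeq\frac1{nH}\sum_t\phi_t\phi_t^\top$.

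\begin{theorem}\label{thm:path}
Consider a realizable problem with $|V^\pi|\le V_{\max}$ and an arbitrary initial state. Fix $\lambda>0$, and run Algorithm~\ref{alg:main} with scheme (U), $w=1$ and the choice \eqref{eq:params}. Then, with the expectation taken over both the data and the algorithm,
\[
\EX\big[\mathbf 1\{\hat S\succeq\lambda I\}\norm{\theta_M-\theta^\star}_{\hat S}^2\big]
=O\Big(K^3\sigma^2d\ln\Big(1+\frac8\lambda\Big)\Big(\frac1B+\frac Hn\Big)+V_{\max}^2\Big(9^{-M}+\frac{K^3}n\Big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:path}. Here too, the horizon multiplies $1/n$ but not $1/B$.

\section{RELATED WORKS}

The closest work is that of \citet{peng}, who introduced the mini-batch methods of \citet{harikandeh} and \citet{lei} to policy evaluation. \citet{mustafin} reduced the dependence on the condition number from quadratic to linear. With independent transitions, they reach energy error $\epsilon$ in $\widetilde O(1/(\lambda_{\min}(S)\epsilon))$ evaluations. \citet{khamaru}, \citet{mou} and \citet{li} give instance-optimal guarantees in terms of samples. \citet{kobeissi} extend the $\sigma^2d/m$ rate of \citet{bach} to TD(0), with an additional factor $H^2$ in the value error. \citet{nakul} use a multiscale replay schedule to avoid needing the mixing time. All of these methods evaluate one-step gradients. The proof of Theorem~\ref{thm:linear} follows standard SVRG arguments \citep{svrg,frostig,mustafin}. What is new here is the gradient, its variance bound and the lower bounds.

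Averages of multi-step returns are classical. \citet{daley} study their variance, and \citet{cheikhi} compare TD with Monte Carlo estimation for a given number of trajectories. The mean of our gradient is a compound-return TD update with weights $a_j$. Under approximation error its fixed point therefore differs in general from that of TD(0).

The gradient uses two ideas from other fields. Sampling one term of a telescoping sum over dyadic scales comes from multilevel Monte Carlo \citep{giles,rhee}. Using lagged differences as instrumental variables comes from dynamic panel econometrics \citep{anderson}. Our lower bound uses Assouad's method \citep{tsybakov}, and Theorem~\ref{thm:path} uses the log-determinant potential familiar from linear bandits \citep{abbasi}.

\section{CONCLUSION}

We determined, up to logarithms, the minimax error of linear policy evaluation as a function of both the amount of data and the number of gradient evaluations. At high accuracy, a long horizon increases the amount of data required, but increases the number of gradient evaluations only by logarithmic factors. The results are theoretical and concern on-policy data. We have not optimized the constants or the logarithms. The comparison with unlimited computation is a worst-case one, and on an easy problem LSTD on the entire dataset can be more accurate than a $1/H$ fraction of a pass.

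\appendix

\section{PROOF OF THEOREM \ref{thm:linear}}\label{app:linear}

If $x=\Ab^{-1}g$ or $x=\Ab^{-\top}g$, then $\norm x_{\Sb}^2=x^\top g\le\norm x_{\Sb}\norm g_{\Sb^{-1}}$. Hence
\begin{equation}\label{eq:inverse}
\norm{\Ab^{-1}g}_{\Sb}\le\norm g_{\Sb^{-1}},\qquad\Ab^{-1}\Sb\Ab^{-\top}\preceq\Sb^{-1}.
\end{equation}
Put $h=\sqrt{\Hc/B}$ and $\delta=\sqrt{L/(\lambda B)}\le1/36$. Then $\eta L=1/(\eta\lambda B)=\delta$ and $\rho=2\sqrt\delta$. Write $\Delta_a=\theta_a-\bar\theta$. Fix an epoch $a$, and let $\theta^+=\tilde\theta-\Ab^{-1}\mu$.

\paragraph{Inner loop.} Condition on $\tilde\theta$ and $\mu$. Let $x_u$ be the $u$th inner iterate minus $\theta^+$, so that $\mu=\Ab x_0$. The update is
\[
x_{u+1}=x_u-\eta\big(A_ix_u-(A_i-\Ab)x_0\big).
\]
The direction has conditional mean $\Ab x_u$. By \eqref{eq:smooth}, its conditional second moment is at most $2L\norm{x_u}_{\Sb}^2+2L\norm{x_0}_{\Sb}^2$. Since $\eta L\le1/2$,
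\[
\EX\norm{x_{u+1}}^2\le\EX\norm{x_u}^2-\eta\,\EX\norm{x_u}_{\Sb}^2+2\eta^2L\norm{x_0}_{\Sb}^2 .
\]
Sum over $u<B$ and use $\norm{x_0}^2\le\norm{x_0}_{\Sb}^2/\lambda$. This gives
\[
\EX\norm{x_U}_{\Sb}^2\le\Big(\frac1{\eta\lambda B}+2\eta L\Big)\norm{x_0}_{\Sb}^2=3\delta\norm{x_0}_{\Sb}^2 .
\]
Therefore $|\theta_a-\theta^+|\le\sqrt{3\delta}\,|\tilde\theta-\theta^+|$.

\paragraph{Snapshot.} With sums running over the mini-batch,
\[
\theta^+-\bar\theta=\chi_a-\Ab^{-1}\frac1B\sum_i(A_i-\Ab)\Delta_{a-1},
\qquad\chi_a=-\Ab^{-1}\frac1B\sum_iF_i(\bar\theta).
\]
Given $\Delta_{a-1}$, each sum has independent centered terms. Thus $\EX[\chi_a\chi_a^\top]=\Sigma/B$. By \eqref{eq:inverse} and \eqref{eq:smooth}, we also have $|\chi_a|\le h$ and $|\theta^+-\bar\theta-\chi_a|\le\delta|\Delta_{a-1}|$. It follows that $|\tilde\theta-\theta^+|\le(1+\delta)|\Delta_{a-1}|+h$.

\paragraph{Recursion.} Combining the two parts,
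\[
|\Delta_a-\chi_a|\le\delta|\Delta_{a-1}|+\sqrt{3\delta}\big((1+\delta)|\Delta_{a-1}|+h\big)\le\rho\,(|\Delta_{a-1}|+h),
\]
where we used $\sqrt\delta+\sqrt3(1+\delta)\le2$. Since $\rho\le1/3$, induction gives $|\Delta_a|\le\rho^a|\Delta_0|+2h$. Substituting this bound for $a=M-1$ into the last display proves the second claim with $\chi=\chi_M$. \qed

\section{PROOF OF THEOREM \ref{thm:error} AND COROLLARY \ref{cor:cost}}\label{app:error}

Let $\xi_{j,t}=\sum_{u<2^j}\gamma^u\xi_{t+u}$. Telescoping gives $R_{j,t}=(D_jV^\pi)_t+\xi_{j,t}$, so
\begin{equation}\label{eq:split}
F_i(\theta)=Kc_jz_{j,t}\big((D_je_\theta)_t-\xi_{j,t}\big).
\end{equation}

\paragraph{Noise.} The vector $z_{j,t}$ is $\Fc_t$-measurable. Given $\Fc_t$, the variable $\xi_{j,t}$ has mean zero and variance at most $2^j\sigma^2$. Lemma~\ref{lem:key}(iv) and $2^ja_j\le w$ give $2^jc_j^2\le K^2wa_j$. Hence, by \eqref{eq:structure},
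\begin{equation}\label{eq:noise}
\EX\big[(Kc_j\xi_{j,t})^2z_{j,t}z_{j,t}^\top\big]\preceq K\sigma^2\sum_j2^jc_j^2\,\EX[z_{j,t}z_{j,t}^\top]\preceq2K^3w\sigma^2\Sb .
\end{equation}

\paragraph{Approximation.} Let $\bar e=e_{\bar\theta}$. By \eqref{eq:split} and Lemma~\ref{lem:key}(i), $x^\top\EX F_i(\theta)=\ip{V_x}{\Lc e_\theta}$. Thus $\Lc\bar e$ is orthogonal to every $V_x$. For any $\theta$, Lemma~\ref{lem:key}(iii) gives
\[
Q(\bar e)=\ip{e_\theta}{\Lc\bar e}\le\norm{e_\theta}\sqrt{6Q(\bar e)} .
\]
So $Q(\bar e)\le6\epsilon_{\rm app}^2$.

\paragraph{Total error.} Apply Minkowski's inequality to \eqref{eq:split} at $\bar\theta$. Using \eqref{eq:smooth}, \eqref{eq:noise} and $L/(\lambda B)\le36^{-2}$, we obtain
\[
\sqrt{\Hc/B}\le\tfrac1{36}\sqrt{Q(\bar e)}+\sqrt{2K^3w\sigma^2d/B}.
\]
Since $\sqrt Q$ is a norm, $\norm{\bar\theta}_{\Sb}\le\sqrt6\norm{V^\pi}+\sqrt{Q(\bar e)}$. Theorem~\ref{thm:linear} now yields
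\[
\sqrt{\EX\,Q(e_{\theta_M})}\le\big(1+\tfrac13+\tfrac1{18}\big)\sqrt6\,\epsilon_{\rm app}+3^{-M}\sqrt6\norm{V^\pi}+\sqrt{8K^3w\sigma^2d/B}.
\]
The square of a sum of three terms is at most three times the sum of their squares. Since $\En\le Q$, this proves \eqref{eq:error}.

\paragraph{Covariance.} In the realizable case $\bar e=0$, so $\bar\theta=\theta^\star$ and $\Omega$ is the left side of \eqref{eq:noise}. The bounds on $\Sigma$ follow from \eqref{eq:inverse} and $\Sb\succeq S$. As $\rho=O(B^{-1/4})$ and $M\ge3$, Theorem~\ref{thm:linear} gives $|\theta_M-\theta^\star-\chi|=O(B^{-3/4})$. This proves the limit in \eqref{eq:cov}.

\paragraph{Corollary~\ref{cor:cost}.} We have $1\le w\le2^J<2H$. Lemma~\ref{lem:key}(iii) gives $\Sb\succeq a_JC/2\succeq\lambda I$, and $\lambda B\ge B_0/(2\kappa)=6^4L$. So \eqref{eq:error} applies. Its sampling term is at most
\[
24K^3\,\frac{\sigma^2d}B\Big(1+\frac{2HB_0}B\Big).
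\]
This is at most $\epsilon/2$ for a suitable $B=O(K\kappa+K^3N+K^2\sqrt{\kappa HN})$. Choose $M$ so that $18\cdot9^{-M}\norm{V^\pi}^2\le\epsilon/2$. The algorithm draws at most $2BM$ samples. \qed

\section{PROOF OF THEOREM \ref{thm:minimax}}\label{app:minimax}

\paragraph{Upper bound.} Let $g=\lceil H\ln(20k)\rceil$ and
\[
k'=\big\lfloor\min\{m/3,\ n/(2^{J+1}+g)\}\big\rfloor ,
\]
so that $k'\le k$ and $k'=\Omega(k/\Lambda)$. Select $k'$ windows of $2^{J+1}$ transitions, separated by gaps of $g$ transitions. Given all earlier windows, the first state of the next one is within $\gamma^g$ of $d^\pi$ in total variation. By successive coupling, the windows coincide with independent stationary windows except with probability $k'\gamma^g\le1/20$.

Run Algorithm~\ref{alg:main} on these windows with $M=\lceil\log_9(kH^2)\rceil$ and $B=\lfloor k'/(2M)\rfloor=\Omega(k/\Lambda^2)$. It uses at most $6BM\le m$ units of budget. We have $K=O(\Lambda)$, so $B\ge B_0$ when $c'$ is large enough. By Corollary~\ref{cor:cost} and $\norm{V^\pi}\le\sigma H$, the expected error on independent windows is
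\[
O\Big(\frac{\sigma^2}k+\Lambda^5\frac{\sigma^2d}k\Big(1+\Lambda^3\frac{\kappa H}k\Big)\Big).
\]
Markov's inequality with failure probability $1/20$ completes the upper bound.

\paragraph{The hard problems.} Let $d'=d-1$, and let $\mathbf e_0,\dots,\mathbf e_{d'}$ be the standard basis of $\mathbb R^d$. Take parameters $q\in[0,1/(2d')]$ and $\varepsilon\in(0,1/2]$, to be chosen below, and set
\[
p=\frac4\kappa,\qquad b=\frac{\sigma\sqrt H}2,\qquad\alpha=\frac{b\varepsilon}{1+\gamma},\qquad\beta=\alpha\sqrt H .
\]
We define one problem for each $v\in\{\pm1\}^{d'}$. Its states are listed below, for $1\le i\le d'$ and $\zeta=\pm1$. The oscillating states are omitted if $q=0$.
\[
\begin{array}{llll}
\hline
\text{State}&\text{Mass under }\nu&\text{Twice the feature vector}&\text{Value}\\
\hline
\text{idle}&1-d'(p+q)&\mathbf e_0&\beta\\
\text{steady }(i,\zeta)&p/2&\mathbf e_0+\zeta\mathbf e_i&\beta+\alpha\zeta v_i\\
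\text{oscillating }(i,\zeta,v_i)&q/2&(1-\zeta v_i\alpha/\beta)\mathbf e_0+\zeta\mathbf e_i&\beta\\
\hline
\end{array}
\]
At each step, one of two things happens.
\begin{itemize}
\item With probability $\gamma$, the reward is $(1-\gamma)\beta$. An oscillating state flips its sign $\zeta$, and any other state stays where it is.
\item With probability $1-\gamma$, the process \emph{resets}. The reward is $(1-\gamma)\beta+bY$, where $Y=\pm1$ has mean $\varepsilon\zeta v_i$ in the steady state $(i,\zeta)$ and mean zero elsewhere. The next state is drawn independently from $\nu$.
\end{itemize}

We check that the problem belongs to the class. The distribution $\nu$ is preserved by both moves, so $d^\pi=\nu$. The chain is stationary after its first reset, which gives the mixing bound $\gamma^t$. The features have norm at most one, since $\alpha/\beta\le1/\sqrt2$. The idle and steady states alone give
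$C\succeq\frac14\operatorname{diag}(1-d'q,p,\dots,p)\succeq I/\kappa$.

The listed values have mean $\beta$ under $\nu$, and $(1-\gamma)b\varepsilon+\gamma^2\alpha=\alpha$. Hence they solve the Bellman equation. They are realized by $\theta^\star=2(\beta\mathbf e_0+\alpha\sum_iv_i\mathbf e_i)$ and are bounded by $2b\sqrt H=\sigma H$. Finally, given $s_t$, a reset changes $r_t+\gamma V^\pi(s_{t+1})$ from its value without a reset by at most $b+2\alpha\le2b$. The conditional variance is therefore at most $4b^2/H=\sigma^2$.

\paragraph{From energy to sign errors.} For an estimate $\hat\theta$, write $x=\hat\theta/2$ and $e=V_{\hat\theta}-V^\pi$. In the idle state, $e=x_0-\beta$. A steady state adds $\zeta(x_i-\alpha v_i)$ to this error, and an oscillating state adds $\zeta(x_i-\alpha v_ix_0/\beta)$. In the last term of \eqref{eq:energy}, keep only the sign flips. Since $\gamma\ge1/2$,
\[
\En(e)\ge\frac{(x_0-\beta)^2}H+\frac pH\sum_{i}(x_i-\alpha v_i)^2+\frac q2\sum_i\Big(x_i-\alpha v_i\frac{x_0}\beta\Big)^2 .
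\]
Let $W$ be the number of indices $i\ge1$ with $x_iv_i\le0$. The middle term is at least $p\alpha^2W/H$. If $x_0\ge\beta/2$, the last term is at least $q\alpha^2W/8$. Otherwise the first term is at least $\alpha^2/4\ge q\alpha^2W/8$. Using $\alpha^2\ge\sigma^2H\varepsilon^2/16$, we conclude that
\begin{equation}\label{eq:hamming}
\En(e)\ge\alpha^2W\Big(\frac pH+\frac q8\Big)\ge\frac{\sigma^2p\varepsilon^2}{16}\,W\Big(1+\frac{q\kappa H}{32}\Big).
\end{equation}

Call $v$ and $v'$ neighbors if they differ in one coordinate. Suppose that the laws of $\hat\theta$ under any two neighbors are within $1/2$ in total variation. For uniformly random $v$, each event $\{x_iv_i\le0\}$ then has probability at least $1/4$, so $\EX W\ge d'/4$. Since $W\le d'$, some $v$ satisfies
\begin{equation}\label{eq:assouad}
\Pr\nolimits_v(W\ge d'/8)\ge1/7 .
\end{equation}
It remains to bound the total variation distance. We use the squared Hellinger distance $\mathsf h^2(\mathsf P,\mathsf P')=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf P'})^2$. The laws of $u$ independent draws from $\mathsf P$ and from $\mathsf P'$ are within $\sqrt{u\,\mathsf h^2}$ in total variation \citep[Section~2.4]{tsybakov}. We also use $(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon})^2\le2\varepsilon^2$.

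\paragraph{Lower bound in (a).} Choose $q=1/(32k)$ and $\varepsilon^2=q/p=\kappa/(128k)$. These values are admissible because $k\ge\kappa\ge8d$.

The resets divide the trajectory into blocks. Extend the last block until its reset. For each block, let $X$ be its first state and $Y$ the sign drawn at its reset. The pairs $(X,Y)$ are independent and identically distributed, and they are independent of the reset times. Let $X'$ be the state $X$ with its sign $\zeta$ replaced by $\zeta Y$, with $X'=X$ for the idle state. For a steady state and $y=\pm1$,
\[
\Pr\big(X'=(i,\zeta),\ Y=y\big)=\frac p2\cdot\frac{1+\varepsilon\zeta v_i}2,
\]
which does not depend on $y$. The corresponding probabilities for the other states do not depend on $y$ either. So $Y$ is a uniform sign independent of $X'$. The law $\mathsf P_v$ of $X'$ gives mass $p(1+\varepsilon\zeta v_i)/2$ to $(i,\zeta)$ and agrees with $\nu$ elsewhere.

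Give the algorithm all reset times and all signs $Y$. This information determines every reward. Its law does not depend on $v$, and it is independent of the variables $X'$. Condition on it and on the random seed of the algorithm. When the algorithm first queries a block, reveal $X'$ for that block, which determines all of its states. Whichever new block is chosen, the revealed variable is a fresh draw from $\mathsf P_v$.

The output is therefore a function, not depending on $v$, of $u$ independent draws from $\mathsf P_v$. Here $u$ is the smaller of $m$ and the number of blocks. It is fixed by the conditioning and satisfies $\EX u\le\min\{m,1+n/H\}\le2k$. For neighbors,
\[
\mathsf h^2(\mathsf P_v,\mathsf P_{v'})=p\big(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon}\big)^2+2q\le4q .
\]
The laws of the output are thus within $\EX\sqrt{4qu}\le\sqrt{8qk}=1/2$ in total variation. Equations \eqref{eq:hamming} and \eqref{eq:assouad} give the lower bound, since $1/7>1/10$.

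\paragraph{Part (b).} Choose $q=0$ and $p\varepsilon^2=H/(8m)$, so that $\varepsilon^2=\kappa H/(32m)\le1/32$. Under neighbors, the laws of one transition $(s,r,s')$ differ only in the sign $Y$ at a reset from the two affected steady states. Their squared Hellinger distance is at most $2p\varepsilon^2/H=1/(4m)$. The laws of $m$ independent transitions are therefore within $1/2$ in total variation. By \eqref{eq:hamming} and \eqref{eq:assouad}, some problem has $\En(e)\ge\sigma^2d'H/(1024m)$ with probability at least $1/7$. \qed

\section{PROOF OF THEOREM \ref{thm:instance} AND PROPOSITION \ref{prop:nstep}}\label{app:instance}

\paragraph{Theorem~\ref{thm:instance}.} Let $\omega(\ell)=\sum_{u<\ell}\gamma^{2u}$. We first show that for every $\ell\ge1$,
\begin{equation}\label{eq:anylag}
\norm{(I-(\gamma T)^\ell)f}^2\le21\,\omega(\ell)\,Q(f).
\end{equation}
If $\ell<2^J$, write $\ell=\sum_{j\in\mathcal I}2^j$ in binary. The identity $I-XY=(I-X)+X(I-Y)$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:key}(ii) give
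\[
\norm{(I-(\gamma T)^\ell)f}^2\le\Big(\sum_{j\in\mathcal I}\norm{D_jf}\Big)^2\le\ell\sum_ja_j\norm{D_jf}^2\le2\ell\,Q(f).
\]
If $\ell\ge2^J$, the left side is at most $\frac94\norm f^2\le9H\,Q(f)$ by Lemma~\ref{lem:key}(iii). In both cases it is at most $9\min\{\ell,H\}Q(f)$. Also
\[
\omega(\ell)\ge\frac H2\big(1-e^{-2\ell/H}\big)\ge\frac{1-e^{-2}}2\min\{\ell,H\},
\]
which proves \eqref{eq:anylag}.

Condition on the selected times. At $\theta^\star$, the $i$th TD error in $\psi$ equals $-\sum_{u<\ell_i}\gamma^u\xi_{t_i+u}$. The terms of $\psi(\theta^\star)$ are thus martingale differences, and for every vector $g$,
\[
\EX(g^\top\psi(\theta^\star))^2=\sigma^2\,\EX\sum_i\omega(\ell_i)(g^\top X_i)^2 .
\]
Let $y_i=\phi_{t_i}-\gamma^{\ell_i}\phi_{t_{i+1}}$, so that $\Gamma=\EX\sum_iX_iy_i^\top$. By Cauchy--Schwarz and \eqref{eq:anylag},
\[
(g^\top\Gamma x)^2\le\EX\Big[\sum_i\omega(\ell_i)(g^\top X_i)^2\Big]\,\EX\Big[\sum_i\frac{(y_i^\top x)^2}{\omega(\ell_i)}\Big]
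\le\frac{\EX(g^\top\psi(\theta^\star))^2}{\sigma^2}\cdot21\,\EX[p]\,\norm x_{\Sb}^2 .
\]
Given $v\ne0$, take $g=\Gamma^{-\top}v$ and $x=\Sb^{-1}v$. This gives $\sigma^2v^\top\Sb^{-1}v\le21\,\EX[p]\,v^\top\Sigma_\psi v$. \qed

\paragraph{Proposition~\ref{prop:nstep}.} The state is a pair of independent uniform signs $(\zeta,\zeta')$. The first is redrawn with probability $1-\gamma$ at each step, and the second is redrawn at every step. The rewards are independent uniform signs times $\sigma$, so $V^\pi=0$. Let $\varepsilon=H^{-1/2}$ and $\phi=(\zeta+\sqrt\varepsilon\,\zeta')/2$.

Put $x=1-\gamma^{2\ell}\in[\varepsilon^2,1]$. Then $A_\ell:=\EX[\phi_0(\phi_0-\gamma^\ell\phi_\ell)]=(x+\varepsilon)/4$. We also have $C\ge1/4$, $S\ge\varepsilon/4$ and $\omega(\ell)\ge xH/2$. The asymptotic energy error, multiplied by $m$, is
\[
S\cdot\frac{\sigma^2\omega(\ell)C}{A_\ell^2}\ge\frac{\sigma^2H\varepsilon}2\cdot\frac x{(x+\varepsilon)^2}.
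\]
On $[\varepsilon^2,1]$, the last factor is smallest at the endpoints, where it equals $(1+\varepsilon)^{-2}\ge1/4$. \qed

\section{PROOF OF THEOREM \ref{thm:path}}\label{app:path}

Write $\EX_i$ for the average over the samples $i=(j,t)$ given the data, and let $\mathcal G=\{\hat S\succeq\lambda I\}$. On $\mathcal G$, Lemma~\ref{lem:key}(iii) gives $\Sb\succeq\hat S\succeq\lambda I$ and $\norm{\theta^\star}_{\Sb}^2\le6V_{\max}^2$. Define
\[
I_1=\norm{\EX_iF_i(\theta^\star)}_{\Sb^{-1}}^2,\qquad I_2=\frac1B\,\EX_i\norm{F_i(\theta^\star)}_{\Sb^{-1}}^2 .
\]
By \eqref{eq:inverse}, $\norm{\bar\theta-\theta^\star}_{\Sb}^2\le I_1$. By \eqref{eq:smooth}, $\sqrt{\Hc/B}\le\sqrt{I_2}+\sqrt{I_1}/36$. Given any dataset in $\mathcal G$, Theorem~\ref{thm:linear} therefore yields
\begin{equation}\label{eq:pathsplit}
|\theta_M-\theta^\star|\le3^{-M}\sqrt6\,V_{\max}+2\sqrt{I_1}+2\sqrt{I_2}.
\end{equation}

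Set $\xi_t=0$ for $t>n$, and let $\xi_{j,t}=\sum_{u<2^j}\gamma^u\xi_{t+u}$. Telescoping gives
\[
F_i(\theta^\star)=Kc_jz_{j,t}(\beta_{j,t}-\xi_{j,t}),\qquad
\beta_{j,t}=\gamma^{n+1-t}V^\pi(s_{n+1})\,\mathbf 1\{t+2^j>n\}.
\]
We bound the contributions of $\beta$ and $\xi$ to $I_1$ and $I_2$ separately.

\paragraph{End of the trajectory.} At level $j$, at most $2^j$ times have $\beta_{j,t}\ne0$. Hence
\[
\sum_j\frac{a_j}n\sum_{t=1}^n\beta_{j,t}^2\le\frac{KV_{\max}^2}n .
\]
By $c_j\le Ka_j$, Cauchy--Schwarz and \eqref{eq:structure}, the contribution to $I_1$ is at most $2K^3V_{\max}^2/n$. By $c_j^2\le\frac94a_j$, the contribution to $I_2$ is at most $\frac{9K}{\lambda B}\cdot KV_{\max}^2/n\le KV_{\max}^2/n$.

\paragraph{A predictable metric.} The matrix $\Sb$ depends on the whole trajectory. We compare it with the increasing, $\Fc_t$-measurable matrices
\[
\Psi_t=n\lambda I+\sum_{u=1}^t\sum_ja_jz_{j,u}z_{j,u}^\top .
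\]
On $\mathcal G$, \eqref{eq:structure} gives $\Psi_n\preceq3n\Sb$. So $\Sb^{-1}\preceq3n\Psi_t^{-1}$ for all $t\le n$. Apply $1-x\le-\ln x$ to the eigenvalues of $\Psi_t^{-1}\Psi_{t-1}$, and use $\sum_ja_j\norm{z_{j,t}}^2\le8$. For every trajectory, this gives
\begin{equation}\label{eq:potential}
\sum_{t=1}^n\sum_ja_j\norm{z_{j,t}}_{\Psi_t^{-1}}^2=\sum_{t=1}^n\tr(I-\Psi_t^{-1}\Psi_{t-1})\le\ln\frac{\det\Psi_n}{\det\Psi_0}\le d\ln\Big(1+\frac8\lambda\Big)=:d_\lambda .
\end{equation}

\paragraph{Noise in $I_2$.} Use $\EX[\xi_{j,t}^2\mid\Fc_t]\le2^j\sigma^2$, $2^jc_j^2\le K^2a_j$ and \eqref{eq:potential}:
\[
\EX\Big[\mathbf 1_{\mathcal G}\,\EX_i\norm{Kc_jz_{j,t}\xi_{j,t}}_{\Sb^{-1}}^2\Big]
\le3K\sum_jc_j^2\sum_{t=1}^n\EX\big[\norm{z_{j,t}}_{\Psi_t^{-1}}^2\xi_{j,t}^2\big]\le3K^3\sigma^2d_\lambda .
\]

\paragraph{Noise in $I_1$.} Exchanging the order of summation gives $\EX_i[Kc_jz_{j,t}\xi_{j,t}]=Y_n/n$, where
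\[
Y_t=\sum_{u=1}^t\xi_ug_u,\qquad g_t=\sum_jc_j\sum_{u<\min\{2^j,t\}}\gamma^uz_{j,t-u}.
\]
The quantities $Y_{t-1}$, $g_t$ and $\Psi_t$ are $\Fc_t$-measurable, and $\Psi_t\succeq\Psi_{t-1}$. Therefore
\[
\EX\norm{Y_t}_{\Psi_t^{-1}}^2\le\EX\norm{Y_{t-1}}_{\Psi_{t-1}^{-1}}^2+\sigma^2\,\EX\norm{g_t}_{\Psi_t^{-1}}^2 .
\]
We have $\sum_j2^jc_j\le K^2$ and $2^jc_j\le2KHa_j$. By Cauchy--Schwarz, the monotonicity of $\Psi_t$ and \eqref{eq:potential},
\[
\sum_{t=1}^n\norm{g_t}_{\Psi_t^{-1}}^2\le K^2\sum_j2^jc_j\sum_{t=1}^n\norm{z_{j,t}}_{\Psi_t^{-1}}^2\le2K^3Hd_\lambda .
\]
Hence
\[
\EX\big[\mathbf 1_{\mathcal G}\norm{Y_n/n}_{\Sb^{-1}}^2\big]\le\frac3n\,\EX\norm{Y_n}_{\Psi_n^{-1}}^2\le\frac{6K^3\sigma^2d_\lambda H}n .
\]
Square \eqref{eq:pathsplit}, take the expectation on $\mathcal G$, and insert the four bounds. Since $\hat S\preceq\Sb$, the theorem follows. \qed

\end{document}
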